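\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ihat}{\widehat{I}_{\varphi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Strong Consistency for Hash-based Adaptive Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hash-based estimators of information measures make two kinds of error: 1) the sampling and discretization error of a grid, and 2) collisions between unrelated grid cells.
Existing analyses follow both through the expectation of a ratio of counts, which takes a long case analysis.
In this work, we give a short, self-contained proof of the theorem of Ganesh, Blanchard, Corso and Yasaei Sekeh that their estimator of \textit{Adaptive Conditional Mutual Information} (ACMI) converges almost surely.
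We treat the hash table, with its collisions, as a random partition.
The Borel--Cantelli lemma shows that colliding cells carry vanishing mass, Hoeffding's inequality shows that the histogram on this partition converges, and Fatou's lemma completes the proof.
The original assumption of H\"older continuity is not needed.
Finally, we make explicit three conventions left open in the original statement and show by examples that none of them can simply be dropped.
\end{abstract}

\section{Introduction}
Pruning a deep neural network requires a way to decide which connections matter.
The SNACS algorithm of Ganesh et al.~\cite{snacs} scores each pair of filters in adjacent layers by a weighted conditional dependency measure, the ACMI, which it estimates by hashing activations and counting.
Its theoretical guarantee is \cite[Theorem~1]{snacs}: for bounded supports, a bounded weight and H\"older continuous densities, the estimate converges almost surely (a.s.) to the ACMI.

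The argument in \cite[Appendix~B]{snacs} splits the expectation of the estimator according to collision events, evaluates a series of conditional collision probabilities, and expands expectations of ratios of counts with the help of several lemmas from \cite{edge}.
It ends with convergence of the expectation, so a further argument is needed to reach the almost sure statement.

We avoid these computations through two observations.
First, since the three variables are hashed separately, the estimator is \emph{exactly} a functional of a histogram on a product partition, whether or not collisions occur.
Second, the integrand of this functional is dominated by a multiple of the sum of two probability densities.
Hence $L^1$ convergence of the histogram is enough, and no moment of a ratio has to be estimated.

The contributions of this paper are the following.
\begin{itemize}
\item We prove the almost sure statement in three short steps, using only Hoeffding's inequality and basic measure theory.
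\item We need no smoothness of the densities and no upper or lower bounds on them. The hash functions for different sample sizes may depend on each other in any way.
\item We show why the statement needs conventions on the bandwidth, the density ratio and the weight, and we treat the case of a purely discrete variable.
\end{itemize}

\section{Related Works}
Two lines of work are relevant: 1) hash-based estimators, from which the problem comes, and 2) the $L^1$ theory of histograms, from which most of our tools come.

\subsection{Hash-based Dependency Measures}
Noshad and Hero~\cite{hash} introduced a two-level hash for estimating $f$-divergences, and Noshad, Zeng and Hero~\cite{edge} extended it to mutual information.
Both bound the bias and variance under H\"older assumptions.
The bound on the probability that one given cell collides is theirs, and the resemblance to histogram binning is noted in \cite{edge}.
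The weighted, conditional estimator is due to \cite{snacs}, and we know of no proof of its consistency other than the argument given there.
Unlike \cite{hash,edge}, we do not seek rates of convergence.

\subsection{Histogram Methods}
Strong $L^1$ consistency of histograms for arbitrary densities goes back to Abou-Jaoude~\cite{aj}; see Devroye and Gy\"orfi~\cite{dg}.
Lugosi and Nobel~\cite{ln} proved it for random partitions with few cells, low complexity and shrinking diameters, and Barron et al.~\cite{bgm} used histograms relative to a reference probability measure.
Step~2 of our proof is the standard argument of this literature, written out in full, and the double use of Fatou's lemma in Step~3 is that of Pratt~\cite{pratt}.

Partitions also give strongly consistent tests of independence~\cite{gg} and conditional independence~\cite{gw}.
Marx et al.~\cite{marx} use the cancellation of cell volumes to prove consistency of a histogram estimator of Shannon conditional mutual information, as an iterated limit.
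These works do not involve hashing.
What we add is the reduction of the hashed estimator to the histogram setting, together with the almost sure control of collisions in Step~1.

\section{Estimator and Theorem Description}
This section fixes notation, recalls the measure and the estimator of \cite{snacs}, and states the theorem.

\subsection{Notation}
Let $X,Y,Z$ be random vectors of fixed dimensions $d_X,d_Y,d_Z\geq1$, and let $d=d_X+d_Y+d_Z$.
\begin{itemize}
\item $\mathcal X,\mathcal Y,\mathcal Z$ : The supports of $X,Y,Z$.
\item $P$ : The law of $(X,Y,Z)$.
\item $Q$ : The law $P_ZP_{X|Z}P_{Y|Z}$.
\item $L$ : The ratio $dP/dQ=dP_{XY|Z}/dP_{X|Z}P_{Y|Z}$.
\item $W_t=(X_t,Y_t,Z_t)$, $t\geq1$ : I.i.d.\ samples from $P$.
\item $\varphi$ : A non-negative Borel function on $\mathbb R^d$, the weight.
\end{itemize}

\subsection{Adaptive Conditional Mutual Information}

\noindent\textbf{Definition}:
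With $g(t)=\frac{(t-1)^2}{2(t+1)}$ for $t\in(0,\infty)$, the ACMI is
\begin{equation}\label{eq:acmi}
I_\varphi=I_\varphi(X;Y|Z)=\int\varphi\,g(L)\,dQ.
\end{equation}

\medskip
\noindent\textbf{Hash-based Estimator}:
The hash is $H=H_2\circ H_1$.
The map $H_1$ applies $x\mapsto\lfloor(x+b)/\epsilon\rfloor$ to each coordinate, with a random shift $b\in[0,\epsilon]$.
The map $H_2$ assigns to integer vectors independent uniform values in $\{1,\dots,F\}$, where $F=c_HN$ and $c_H$ is a fixed positive integer.
For each sample size $N$, the samples, $b$ and $H_2$ are independent.
We assume nothing about the joint law of the hashes for different $N$.

Let $r_{ijk}$ be the fraction of indices $t\leq N$ with $(H(X_t),H(Y_t),H(Z_t))=(i,j,k)$, and let $r_{ik},r_{jk},r_k$ be its marginals.
Put $\alpha_{ijk}=r_{ik}r_{jk}/r_k$, with $0/0=0$.
The triples with $r_{ijk}>0$ are the edges of the dependence graph of \cite{snacs}, and the estimator is
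\begin{equation}\label{eq:est}
\Ihat=\sum_{r_{ijk}>0}\varphi(i,j,k)\,\alpha_{ijk}\,g\!\left(\frac{r_{ijk}}{\alpha_{ijk}}\right).
\end{equation}

\medskip
\noindent\textbf{Cells and Boxes}:
An \emph{$X$-cell} is a cube $H_1^{-1}(c)\subset\mathbb R^{d_X}$ that meets $\mathcal X$.
Let $U_i$ be the union of the $X$-cells with hash value $i$, and define $V_j$ for $Y$ and $S_k$ for $Z$ in the same way.
We call the non-empty sets $A_{ijk}=U_i\times V_j\times S_k$ \emph{boxes}.
They are disjoint and cover $\mathcal X\times\mathcal Y\times\mathcal Z$, and $r_{ijk}$ is the fraction of samples in $A_{ijk}$.

\medskip
\noindent\textbf{Conventions}:
Three points are not spelled out in the statement of \cite[Theorem~1]{snacs}.
We fix them as follows and return to them in Section~\ref{sec:ablation}.
\begin{itemize}
\item \textbf{(C1)} The bandwidth $\epsilon=\epsilon_N$ satisfies $\epsilon\to0$ and $N\epsilon^d\to\infty$.
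This is the regime of \cite[Appendix~B]{snacs}, whose error terms are a discretization error and $O(1/(N\epsilon^d))$.
\item \textbf{(C2)} The ratio $L$ lies in the domain $(0,\infty)$ that \cite{snacs} gives to $g$, $Q$-almost everywhere (a.e.), so that \eqref{eq:acmi} is defined.
\item \textbf{(C3)} The edge weight $\varphi(i,j,k)$, which \cite{snacs} does not define explicitly, is the mean of $\varphi$ over the samples in $A_{ijk}$.
If $\varphi$ is continuous, it may instead be the value of $\varphi$ at any point of $A_{ijk}$, such as a grid point.
\end{itemize}

\begin{theorem}\label{thm:main}
With these conventions, assume:
{\bf (A1)} $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ are bounded.
{\bf (A2)} $\varphi\leq M$ for a constant $M$.
{\bf (A3$'$)} $P$ has a density with respect to Lebesgue measure or, more generally, a product $\lambda_X\otimes\lambda_Y\otimes\lambda_Z$ of $\sigma$-finite measures without point masses.
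Then, as $N\to\infty$,
\begin{equation}
\Ihat\longrightarrow I_\varphi(X;Y|Z)\quad a.s.
\end{equation}
\end{theorem}

Assumptions (A1) and (A2) are those of \cite{snacs}.
Assumption (A3$'$) replaces H\"older continuity of the densities by their existence.
It also allows discrete coordinates, as long as each of $X,Y,Z$ has a continuous one.
Appendix~\ref{app:form} rewrites \eqref{eq:acmi} and \eqref{eq:est} in a common form, and Appendix~\ref{app:proof} proves the theorem.

\section{Evaluation of the Assumptions}\label{sec:ablation}
We now remove the conventions one at a time and then allow point masses.
Nothing in this section is used in the proof of Theorem~\ref{thm:main}.
The two propositions are proved in Appendix~\ref{app:variants}.

\subsection{Fixed Bandwidth}
Fix $\epsilon$, let $b$ be uniform and $\varphi=1$, and take any law with $I_\varphi>0$ and $\mathcal X\subset[0,\epsilon/2]$.
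With probability at least $1/2$ there is only one $X$-cell.
Then $r_{ijk}=\alpha_{ijk}$ and $\Ihat=0$.
Thus the estimator is not consistent for fixed $\epsilon$.

\subsection{Vanishing Density Ratio}
One can extend \eqref{eq:acmi} beyond (C2) by setting $g(0)=1/2$.
However, \eqref{eq:est} omits the boxes without samples, which carry this new contribution.

\begin{proposition}\label{prop:zeros}
In Theorem~\ref{thm:main}, drop (C2) and set $g(0)=1/2$.

(a) If $L>0$ holds $Q$-a.e.\ on the support of $P$, then $\Ihat\to\int_{\{L>0\}}\varphi\,g(L)\,dQ$ a.s.

(b) Extend the sum \eqref{eq:est} to all triples with $\alpha_{ijk}>0$.
Let $\varphi(i,j,k)$ be a value of $\varphi$ on $A_{ijk}$ if $\varphi$ is continuous, or the volume average of $\varphi$ over $A_{ijk}$ if $P$ has a Lebesgue density.
In either case $\Ihat\to I_\varphi$ a.s., with no condition on $L$.
\end{proposition}

The limit in (a) equals $\mathbb E_P[\varphi\,g(L)/L]$, which is the expression reached at the end of \cite[Appendix~B]{snacs}.
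It can differ from the extended $I_\varphi$.
Let $a(x)=6x(1-x)\one_{[0,1]}(x)$ and $\varphi=1$, and take the Lipschitz density
\[
\tfrac12\big[a(x)a(y)+a(x-2)a(y-2)\big]\,a(z).
\]
Here $L=2$ a.e.\ on the support of $P$, which has $Q$-measure $1/2$, and $L=0$ elsewhere.
So $I_\varphi=\frac12g(2)+\frac12g(0)=\frac13$, whereas \eqref{eq:est} converges to $\frac1{12}$.

\subsection{Selection of Edge Weights}
A weight that is merely bounded cannot be evaluated at grid points.
Take $d_X=d_Y=1$ and a Lebesgue density with $P\neq Q$.
Let $\varphi=0$ on the null set $\{x-y\in\bigcup_N\epsilon_N\mathbb Z\}$ and $\varphi=1$ elsewhere.
Every corner of every grid lies in this set, so evaluation at corners gives $\Ihat=0<I_\varphi$.

\subsection{Purely Discrete Variables}
The appendix of \cite{snacs} also considers discrete components.
If one of $X,Y,Z$ is entirely discrete, almost sure convergence can fail.
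Let $X,Y$ be fair bits that agree with probability $3/4$, let $Z$ be uniform on $[0,1]$ and independent of them, and let $\varphi=1$, so that $I_\varphi>0$.
Draw the hash independently for each $N$.
Once $\epsilon<1$, the events $\{H(0)=H(1)\}$ are independent and have probabilities $1/(c_HN)$.
Hence a.s.\ infinitely many of them occur, and each forces $\Ihat=0$.
Convergence of the expectation, which is what that appendix derives, remains true.

\begin{proposition}\label{prop:atoms}
If point masses are allowed in (A3$'$), then $\mathbb E|\Ihat-I_\varphi|\to0$.
\end{proposition}

\section{Conclusion}
The hash-based ACMI estimator is a functional of a histogram on a random product partition, and its strong consistency follows from the $L^1$ convergence of that histogram.
The proof of Theorem~\ref{thm:main} uses only that $g$ is continuous and $0\leq g(t)\leq C(1+t)$, so it applies equally to the total variation and Hellinger versions of ACMI.
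It does not cover $g(t)=t\log t$, which grows too quickly for the domination argument.

\appendices

\section{Integral Form and Bounds}\label{app:form}
We take densities with respect to the probability measure $\mu=P_X\otimes P_Y\otimes P_Z$, and $\norm{\cdot}$ denotes the norm of $L^1(\mu)$.
The density in (A3$'$) vanishes a.e.\ where one of its three marginals does, so $f=dP/d\mu$ exists.

For a probability density $s$, write $s_{XZ}=\int s\,dP_Y$, $s_{YZ}=\int s\,dP_X$ and $s_Z=\iint s\,dP_X\,dP_Y$, and put
\[
s^*=s_{XZ}\,s_{YZ}/s_Z.
\]
Integrating $x$ and $y$ out of $s^*$ leaves $s_Z$, so $s^*$ is again a probability density.
We have $f_Z=1$, the density of $Q$ is $q=f^*$, and $L=f/q$.
Almost everywhere, $q=0$ implies $f=0$, and (C2) states the converse.

Boxes with $\mu(A)=0$ a.s.\ contain no sample, and we discard them.
For a bounded Borel function $u$, define the weighted histogram
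\[
h_N[u]=\frac1{N\mu(A)}\sum_{t\leq N:\,W_t\in A}u(W_t)\quad\text{on each box }A.
\]
Put $f_N=h_N[1]$ and $q_N=f_N^*$. Both are probability densities.
Since the boxes and $\mu$ are products, on $A_{ijk}$ we have
\[
f_N=\frac{r_{ijk}}{\mu(A_{ijk})},\qquad q_N=\frac{\alpha_{ijk}}{\mu(A_{ijk})}.
\]

Let $\psi(s,t)=t\,g(s/t)=\frac{(s-t)^2}{2(s+t)}$ for $s,t>0$, and let $\psi(s,t)=0$ if $st=0$.
Let $\varphi_N=\varphi(i,j,k)$ on each box $A_{ijk}$ that contains a sample, and $\varphi_N=0$ elsewhere.
Define
\[
G_N=\varphi_N\,\psi(f_N,q_N),\qquad G=\varphi\,\psi(f,q).
\]
As $\psi$ is homogeneous of degree one, the factors $\mu(A_{ijk})$ cancel on integration, and
\begin{equation}\label{eq:form}
\Ihat=\int G_N\,d\mu,\qquad I_\varphi=\int G\,d\mu.
\end{equation}
Finally, $\psi(s,t)\leq(s+t)/2$ gives
\begin{equation}\label{eq:dom}
0\leq G_N\leq D_N:=\tfrac M2(f_N+q_N),\quad\int D_N\,d\mu=M.
\end{equation}

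\section{Proof of Theorem 1}\label{app:proof}

\noindent\textbf{Step 1 Collisions:}
Let $B_N$ be the union of the boxes that consist of more than one cube.
We show that
\begin{equation}\label{eq:step1}
\mu(B_N)\to0\quad a.s.
\end{equation}
Order the $X$-cells lexicographically.
Call a cell a \emph{repeat} if an earlier cell has the same hash value, and let $R_N$ be the union of the repeats.
By (A1) there are $O(\epsilon^{-d_X})$ cells, uniformly in $b$.
So, given $b$ and the hash values of all earlier cells, a cell is a repeat with probability at most
\begin{equation}\label{eq:theta}
O(\epsilon^{-d_X}/N)=O(N^{-2/d}),
\end{equation}
where we used $\epsilon^{-1}=O(N^{1/d})$ and $d_X\leq d-2$.

Fix distinct points $x_1,\dots,x_d\in\mathcal X$.
For large $N$ they lie in distinct cells, whatever $b$ is.
Applying \eqref{eq:theta} to these cells in order gives
\[
\Pr(x_1,\dots,x_d\in R_N)=O(N^{-2}).
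\]
By the Borel--Cantelli lemma, $\prod_{l}\one_{R_N}(x_l)\to0$ a.s.
Since $P_X$ has no point masses, $P_X^{\otimes d}$-almost every tuple has distinct entries.
Fubini's theorem and bounded convergence therefore give
\[
P_X(R_N)^d=\int\prod_{l=1}^d\one_{R_N}(x_l)\,dP_X^{\otimes d}\to0\quad a.s.
\]
The same holds for the reverse order, and a cell that shares its hash value is a repeat in one of the two orders.
Adding the corresponding masses for $X$, $Y$ and $Z$ proves \eqref{eq:step1}.

\medskip
\noindent\textbf{Step 2 Histograms:}
We show that, for each Borel function $u$ with $|u|\leq c$,
\begin{equation}\label{eq:step2}
\norm{h_N[u]-uf}\to0\quad a.s.
\end{equation}
Let $T_N$ replace a function by its $\mu$-average on each box. This is a contraction of $L^1(\mu)$.
Summing over boxes,
\begin{multline*}
\norm{h_N[u]-T_N(uf)}\\
=\max_\sigma\bigg[\frac1N\sum_{t=1}^N(\sigma u)(W_t)-\int\sigma u\,dP\bigg],
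\end{multline*}
where $\sigma$ ranges over the $\pm1$-valued functions that are constant on boxes.
There are $O(\epsilon^{-d})=o(N)$ boxes.
Hoeffding's inequality~\cite{hoeffding} states that a mean of $N$ i.i.d.\ variables in $[-c,c]$ exceeds its expectation by $\delta>0$ with probability at most $e^{-N\delta^2/(2c^2)}$.
Hence, given the hash, the maximum exceeds $\delta$ with probability at most $2^{o(N)}e^{-N\delta^2/(2c^2)}$.
This bound is deterministic and summable, so the maximum tends to $0$ a.s.

Next, let $v$ be continuous with compact support and modulus of continuity $\omega$.
Boxes outside $B_N$ have diameter $\sqrt d\,\epsilon$, so
\begin{multline*}
\norm{T_N(uf)-uf}\leq2\norm{uf-v}+\norm{T_Nv-v}\\
\leq2\norm{uf-v}+\omega(\sqrt d\,\epsilon)+2\mu(B_N)\sup|v|.
\end{multline*}
On the event \eqref{eq:step1}, the last two terms tend to $0$ for every $v$.
Such functions $v$ are dense in $L^1(\mu)$, and \eqref{eq:step2} follows.

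\medskip
\noindent\textbf{Step 3 Passage to the Limit:}
Fix an outcome for which \eqref{eq:step1} holds and \eqref{eq:step2} holds with $u=1$ and $u=\varphi$.
The marginals of $f_N$ then also converge in $L^1$ to those of $f$.
Recalling that $f_Z=1$, every subsequence has a further subsequence along which, $\mu$-a.e.,
\[
f_N\to f,\quad q_N\to q,\quad h_N[\varphi]\to\varphi f,\quad\one_{B_N}\to0.
\]
It suffices to show that $\Ihat\to I_\varphi$ along the latter.
We first check that $G_N\to G$ a.e.
\begin{itemize}
\item Where $f>0$, we have $q>0$, so $\psi$ is continuous at $(f,q)$.
Also $\varphi_N\to\varphi$. Indeed, by (C3), for large $N$ either $\varphi_N=h_N[\varphi]/f_N$, or $\varphi$ is continuous and $\varphi_N$ is its value at a point within distance $\sqrt d\,\epsilon$.
\item Where $f=0$, we have $q=0$ by (C2), so $G_N\to0=G$ by \eqref{eq:dom}.
\end{itemize}
Moreover $D_N\to\frac M2(f+q)$, whose integral is $M$.
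Fatou's lemma for the non-negative functions $G_N$ and $D_N-G_N$, with \eqref{eq:form} and \eqref{eq:dom}, now gives
\[
I_\varphi\leq\liminf\Ihat,\qquad M-I_\varphi\leq M-\limsup\Ihat.
\]
Hence $\Ihat\to I_\varphi$. \hfill$\square$

\section{Proofs of Propositions 1 and 2}\label{app:variants}

\subsection{Proposition 1}
For (a), the stated limit is $\int G\,d\mu$, and the only new case in Step~3 is $f=0<q$.
By hypothesis, almost every such point lies outside the support of $P$, which is closed.
Along the subsequence its box eventually has diameter $\sqrt d\,\epsilon$, so it misses the support and contains no sample.
Thus $G_N=0=G$ there for large $N$.

For (b), replace $\psi$ by the continuous extension of $\frac{(s-t)^2}{2(s+t)}$ to $[0,\infty)^2$, and put $\varphi_N=\varphi(i,j,k)$ on every box.
Then \eqref{eq:form} and \eqref{eq:dom} hold for the extended sum and the extended $I_\varphi$.
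Along the subsequence of Step~3, the box of almost every point is eventually a cube of side $\epsilon$.
So $\varphi_N\to\varphi$ a.e., by continuity in the first case and by the Lebesgue differentiation theorem in the second.
Hence $G_N\to G$ a.e., and Fatou's lemma applies as before. \hfill$\square$

\subsection{Proposition 2}
The absence of point masses was used only to obtain \eqref{eq:step1}.
Without it, \eqref{eq:theta} still gives $\mathbb E\,\mu(B_N)=O(N^{-2/d})$.
So every subsequence has a further subsequence along which \eqref{eq:step1} holds, and along it Steps~2 and~3 give $\Ihat\to I_\varphi$ a.s.
Thus $\Ihat\to I_\varphi$ in probability.
Since $0\leq\Ihat\leq M$ by \eqref{eq:dom}, the convergence also holds in mean. \hfill$\square$

\begin{thebibliography}{12}

\bibitem{snacs}
M.~R. Ganesh, D.~Blanchard, J.~J. Corso, and S.~Yasaei Sekeh, ``Slimming neural networks using adaptive connectivity scores,'' arXiv:2006.12463, 2020.

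\bibitem{edge}
M.~Noshad, Y.~Zeng, and A.~O. Hero III, ``Scalable mutual information estimation using dependence graphs,'' in \emph{Proc. IEEE ICASSP}, 2019, arXiv:1801.09125.

\bibitem{hash}
M.~Noshad and A.~O. Hero III, ``Scalable hash-based estimation of divergence measures,'' in \emph{Proc. AISTATS}, 2018, arXiv:1801.00398.

\bibitem{aj}
S.~Abou-Jaoude, ``Sur une condition n\'ecessaire et suffisante de $L_1$-convergence presque compl\`ete de l'estimateur de la partition fixe pour une densit\'e,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~283, pp.~1107--1110, 1976.

\bibitem{dg}
L.~Devroye and L.~Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$ View}. New York: Wiley, 1985.

\bibitem{ln}
G.~Lugosi and A.~Nobel, ``Consistency of data-driven histogram methods for density estimation and classification,'' \emph{Ann. Statist.}, vol.~24, no.~2, pp.~687--706, 1996.

\bibitem{bgm}
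A.~R. Barron, L.~Gy\"orfi, and E.~C. van der Meulen, ``Distribution estimation consistent in total variation and in two types of information divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~5, pp.~1437--1454, 1992.

\bibitem{pratt}
J.~W. Pratt, ``On interchanging limits and integrals,'' \emph{Ann. Math. Statist.}, vol.~31, no.~1, pp.~74--77, 1960.

\bibitem{gg}
A.~Gretton and L.~Gy\"orfi, ``Consistent nonparametric tests of independence,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~1391--1423, 2010.

\bibitem{gw}
L.~Gy\"orfi and H.~Walk, ``Strongly consistent nonparametric tests of conditional independence,'' \emph{Statist. Probab. Lett.}, vol.~82, pp.~1145--1150, 2012.

\bibitem{marx}
A.~Marx, L.~Yang, and M.~van Leeuwen, ``Estimating conditional mutual information for discrete-continuous mixtures using multi-dimensional adaptive histograms,'' arXiv:2101.05009, 2021.

\bibitem{hoeffding}
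W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
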